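# On the Consistency of Backpropagation Through Training for Wide ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypergradients are commonly computed by backpropagating through the steps that train a network. For ReLU networks these steps are discontinuous, and the usual justification is that the result is correct almost everywhere. We ask whether it converges, as the width $m$ grows, to the gradient of the limiting validation loss, and show that it does not. For feature-learning networks built from any number of wide ReLU blocks, we identify its limit and give an exact formula for the bias. The bias survives arbitrarily small step sizes and can reverse the sign of the hypergradient on a whole interval, so that tuning the learning rate selects the *worst* one. In fully connected networks of depth $L$, backpropagation recovers a fraction asymptotic to $36\pi^2/L^2$ of the first-order sensitivity to the direction of a training input. Finally, for wide-block networks, we construct a corrected backward pass that estimates the true hypergradient at rate $m^{-1/2}$, without smoothing the activation or changing the trained network.

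## 1 Introduction

Hyperparameter optimization [1, 2], meta-learning [3], dataset distillation [4] and data selection [5] all minimize a validation loss over the settings $\omega$ of a training run. Write $F_m(\omega)$ for this loss when the network has width $m$. A standard approach applies automatic differentiation to the entire run and descends along the resulting *hypergradient* $G_m(\omega)$.

The convergence theory of this method requires the training update to be smooth [6], or at least Lipschitz [7, 8]. A gradient step on a ReLU network is neither, since it contains the gates $\mathbf 1\{w^\top h>0\}$. Almost-everywhere correctness results [9, 10] still apply, and show that $G_m$ is the derivative of the smooth piece of $F_m$ containing $\omega$. They do not account for the jumps between pieces.

One might expect overparameterization to remove the difficulty. Each gate belongs to one neuron out of $m$, and we will see that $F_m$ converges locally uniformly to a locally Lipschitz function $F$. This leads to a question that has, to our knowledge, remained open:

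$$\text{Does } G_m(\omega)\text{ converge to }\nabla F(\omega)\text{? If not, can a backward pass compute }\nabla F(\omega)\text{?}$$

**Contributions.** We answer both parts.

- **(i) The limit of backpropagation.** For networks built from wide ReLU blocks, $G_m$ converges to a field $G$ that differs from $\nabla F$ by an explicit flux across activation boundaries (Theorem 2.1). The data need not be in general position.
- **(ii) Inconsistency.** $G$ can have the wrong sign on any prescribed range of training times, however small the steps (Theorem 3.1). When a training input is optimized, the bias is at least of the order of $G$ for essentially every dataset (Proposition 3.2). With fixed inputs, it vanishes in the lazy limit (Proposition 3.3).
- **(iii) The effect of depth.** For fully connected networks, we compute the share of the first-order input sensitivity that backpropagation retains (Theorem 3.4).
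- **(iv) A consistent backward pass.** Adding zero-valued terms to the computation yields an estimator of $\nabla F$ with error $O_P(m^{-1/2})$ (Theorem 4.1).

## 2 Differentiating through the training of wide ReLU networks

### 2.1 Problem formulation

**Architecture and training.** Let $\sigma(z)=\max(z,0)$. A *wide block* maps $h\in\mathbb R^p$ to $\frac1m\sum_{j=1}^m a_j\sigma(w_j^\top h)\in\mathbb R^q$. We consider networks made of finitely many wide blocks and of smooth layers whose sizes do not depend on $m$. Examples are two-layer networks and deep residual networks with a fixed embedding dimension. The entries of $a_j,w_j$ start as independent standard Gaussians, and all other parameters start at fixed values.

The network takes $T$ gradient steps, with the step size multiplied by $m$ on the wide blocks. This is the mean-field scaling, in which features are learned [11, 12]. Suppose that a block receives inputs $h_i$ at some step. Let $\beta_i$ be minus the step size times the gradient of the loss with respect to its $i$-th output. Each neuron is updated by

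$$a\leftarrow a+\sum_i g_i\,(w^\top h_i)\,\beta_i,\qquad w\leftarrow w+\sum_i g_i\,(a^\top\beta_i)\,h_i,\qquad g_i=\mathbf 1\{w^\top h_i>0\}.\tag{1}$$

The hyperparameter $\omega$ ranges over an open set $\Omega\subset\mathbb R^d$. It may enter the step sizes, sample weights, labels, inputs and losses.

**Structure of the computation.** Let $\xi_j\sim\mathcal N(0,I_D)$, with $D\ge2$, stack the initial weights of the $j$-th neuron of every block. Neurons interact only through averages over $j$, namely the block outputs and the signals passed backward through the blocks. List their coordinates $s_1,\dots,s_r$ in order of computation, including the validation pass, and set $v=(\omega,s)$.

Every $h_i$ and $\beta_i$ is a smooth function of $v$, and (1) is linear in the weights once the gates are given. Hence a neuron started at $\xi$ can be *replayed* for any value of $v$, with the following properties.

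1. Its gate pattern $g\in\{0,1\}^M$ is determined sequentially by $g_e=\mathbf 1\{n_\alpha(v)^\top\xi>0\}$, where $\alpha=(e,g_1,\dots,g_{e-1})$. We call $\alpha$ a *label* and $n_\alpha(v)\in\mathbb R^D$ its *normal*.
2. Its contribution to $s_k$ is a quadratic form $\psi_k(\xi;v)=\xi^\top Q_{k,g}(v)\,\xi$.
3. The matrix $Q_{k,g}$ involves only the gates evaluated before $s_k$. It and the normals of those gates depend on $v$ only through $(\omega,s_1,\dots,s_{k-1})$.

Theorems 2.1 and 4.1 use only this structure, so they also cover momentum, weight decay and fixed mini-batch schedules. By Property 3, the equations

$$s^{(m)}=\frac1m\sum_{j=1}^m\psi(\xi_j;\omega,s^{(m)}),\qquad s=\Psi(\omega,s),\quad\text{where }\Psi(v)=\mathbb E\,\psi(\xi;v),$$

have unique solutions. They define $v_m(\omega)=(\omega,s^{(m)})$ and $v(\omega)=(\omega,s)$. With $\Lambda$ the validation loss, we set

$$F_m(\omega)=\Lambda(v_m(\omega)),\qquad F(\omega)=\Lambda(v(\omega)).$$

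**Assumption A.** (Smoothness) The maps $\Lambda$, $Q_{k,g}$ and $n_\alpha$ are $C^2$ on $\Omega\times\mathbb R^r$.

**Assumption B.** (Nonzero normals) For all $\alpha$ and all $\omega\in\Omega$, $n_\alpha(v(\omega))\ne0$.

Assumption A holds when everything except the ReLU is $C^3$. Assumption B holds when, along the limiting run, block inputs are nonzero and $\sum_i\|\beta_i\|\|h_i\|<1$ at each step. Indeed, (1) is then invertible for every choice of gates.

**What backpropagation computes.** Automatic differentiation treats gates as constants. Write $\partial\psi$ for the Jacobian in $v$ with $g$ frozen, and put

$$A_m(v)=\frac1m\sum_j\partial\psi(\xi_j;v),\qquad A(v)=\mathbb E\,\partial\psi(\xi;v).$$

These matrices have the form $J=[J_\omega\ J_s]$, with $J_s$ strictly lower triangular. For such a matrix, the chain rule produces

$$\operatorname{Tan}(J)=\begin{bmatrix}I_d\\(I-J_s)^{-1}J_\omega\end{bmatrix},$$

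which is a polynomial in $J$. With gradients written as row vectors, backpropagation and its population version are

$$G_m=\nabla\Lambda(v_m)\operatorname{Tan}(A_m(v_m)),\qquad G=\nabla\Lambda(v)\operatorname{Tan}(A(v)).\tag{2}$$

Wherever no pre-activation vanishes, $G_m$ is exactly $\nabla F_m$.

### 2.2 General limit result

Let $\nu_\alpha=n_\alpha/\|n_\alpha\|$. At a given $\omega$, the labels define finitely many distinct hyperplanes $P=\nu_\alpha^\perp$. For each $P$, choose one of its labels and write $\nu_P$ for the map $\omega'\mapsto\nu_\alpha(v(\omega'))$. Let $Y_P$ be a standard Gaussian vector in $P$, and define the jump

$$[\psi]_P(y)=\lim_{t\downarrow0}\big(\psi(y+t\nu_P;v)-\psi(y-t\nu_P;v)\big).$$

**Theorem 2.1** (Limit and bias of backpropagation). *Let Assumptions A and B hold. Then $F$ and $G$ are locally Lipschitz, and for every compact $\Omega_0\subset\Omega$,*

$$\sup_{\Omega_0}\big(|F_m-F|+\|G_m-G\|\big)=O_P(m^{-1/2}).$$

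*For almost every $\omega$, with the adjoint $\lambda=\nabla_s\Lambda\,(I-A_s)^{-1}$ evaluated at $v(\omega)$,*

$$\nabla F(\omega)-G(\omega)=\frac1{\sqrt{2\pi}}\sum_P\mathbb E\Big[\big(\lambda\,[\psi]_P(Y_P)\big)\;Y_P^\top D\nu_P(\omega)\Big].\tag{3}$$

The proof is in Appendix A. Each term of (3) multiplies the speed at which neurons cross a boundary by the effect of a crossing on the validation loss. Informally, a crossing has an effect of order $1/m$, but a fixed change of $\omega$ causes order $m$ crossings.

## 3 Explicit bias in concrete problems

We now examine when (3) is nonzero. Sections 3.1 and 3.2 concern the two-layer network $f(x)=\frac1m\sum_ja_j\sigma(w_j^\top x)$, with scalar output and both layers trained. We write $f_t$ for the network after $t$ steps. Proofs are in Appendices B and C.

### 3.1 Tuning the learning rate

The target is $x\mapsto|x|$ on $\mathbb R$, observed without noise. We take $T$ steps of size $\tau/T$ on the loss $\frac12(f(1)-1)^2$, and tune $\omega=\tau$ on the validation loss

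$$\tfrac12(f_T(1)-1)^2+\tfrac12(f_T(-x_0)-x_0)^2.$$

**Theorem 3.1** (Sign reversal). *For any $0<\tau_1<\tau_2$, there exist $x_0,c,T_0>0$ such that, for every $T\ge T_0$,*

$$F'(\tau)\le-c\quad\text{and}\quad G(\tau)\ge c\qquad\text{for all }\tau\in[\tau_1,\tau_2].$$

*Consequently, with probability tending to one as $m\to\infty$, projected descent along $G_m$ reaches the global maximizer $\tau_1$ of $F$ in finitely many iterations and stays there. This holds for every starting point and every fixed outer step size.*

The constant $c$ does not depend on $T$, so smaller training steps do not help. The cause is that a neuron stops once its pre-activation becomes negative. With a larger learning rate it stops earlier, at almost the same pre-activation. Backpropagation keeps the stopping step fixed and predicts that the neuron travels further.

**Remark** (Robustness). Embed this example in $\mathbb R^p$, repeat the training point $n$ times with an averaged loss, and regard the data as further hyperparameters. By Lemma A.1, for fixed $T$, the inequalities $\min_{[\tau_1,\tau_2]}G>0$ and $F(\tau_2)<F(\tau_1)$ persist on an open set of datasets, for every $n$ and $p$.

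### 3.2 Moving inputs and fixed inputs

Now take $T$ steps of size $\eta$ on $\frac1{2n}\sum_i(f(x_i)-y_i)^2$, with validation loss $\frac12\sum_k(f_T(\tilde x_k)-\tilde y_k)^2$. All inputs are nonzero vectors of $\mathbb R^p$.

**Proposition 3.2** (Dataset distillation). *Let $\omega=x_1$, $y_1\ne0$, $p\ge3$ and $T\ge1$. Suppose that the validation inputs are pairwise non-parallel and that their labels are not all zero. For every ball $U$ whose closure avoids the origin, there are $c,C>0$ such that, for all small $\eta$,*

$$\sup_U\|G\|\le C\eta,\qquad\int_U\|\nabla F-G\|\,d\omega\ge c\eta.$$

When the inputs are fixed, a boundary moves only through the motion of the weights. The lazy scaling of [13] suppresses this motion.

**Proposition 3.3** (Lazy regime). *Suppose that the inputs do not depend on $\omega$. Multiply the network output by $\gamma$ and divide the step size by $\gamma^2$. On each compact subset of $\Omega$, for all large $\gamma$, we have $\|\nabla F-G\|\le C/\gamma$ almost everywhere, with $C$ independent of $\gamma$.*

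### 3.3 The effect of depth

We next consider fully connected networks, which lie outside the class of Section 2. Set

$$h_0=x,\qquad h_l=\sqrt{2/m}\;\sigma(W_lh_{l-1})\in\mathbb R^m\quad(1\le l\le L),\qquad f(x)=W_{L+1}h_L,$$

with independent standard Gaussian weights. To first order in the step size, a gradient step on a sample $x'$ changes $f(x)$ in proportion to

$$\widehat\Theta(x,x')=\langle\nabla_Wf(x),\nabla_Wf(x')\rangle.$$

Gradient-matching objectives [14] are built from the same inner products. Take orthonormal vectors $x,x^\perp$ and let $x'=x\cos\theta+x^\perp\sin\theta$. As $m\to\infty$, $\widehat\Theta$ converges to the neural tangent kernel $\Theta_L(\theta)$ [15, 16]. It is given by $\theta_0=\theta$, $\Theta_0=\cos\theta$ and

$$\cos\theta_{l+1}=\frac{\sin\theta_l+(\pi-\theta_l)\cos\theta_l}{\pi},\qquad\kappa_l=1-\frac{\theta_l}\pi,\qquad\Theta_{l+1}=\kappa_l\Theta_l+\cos\theta_{l+1}.\tag{4}$$

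Write $p_l=\prod_{j<l}\kappa_j$.

**Theorem 3.4** (Loss of sensitivity with depth). *Fix $\theta\in(0,\pi)$. As $m\to\infty$, the backpropagated derivative of $\widehat\Theta$ in $\theta$ converges in probability to $\Gamma_L=-(L+1)\,p_L\sin\theta$, whereas*

$$\Theta_L'(\theta)=\Gamma_L-p_L\sin\theta\sum_{l=0}^{L-1}\frac{\Theta_l}{(\pi-\theta_l)\sin\theta_l}.$$

*In particular, $\Gamma_L/\Theta_L'(\theta)\sim36\pi^2/L^2$ as $L\to\infty$.*

## 4 A consistent backward pass

We return to the setting of Section 2. Formula (3) involves Gaussian points lying exactly on activation boundaries. We obtain such points by sweeping a random curve through the space of initializations.

**Boundary estimator.** Draw independent $\xi,\zeta\sim\mathcal N(0,I_D)$ and set $\xi_\varphi=\xi\cos\varphi+\zeta\sin\varphi$. Call $\varphi\in(0,\pi)$ a *switch* if the pattern of $\xi_\varphi$ changes there. The first gate that changes has the same label $\alpha$ on both sides, and $n_\alpha^\top\xi_\varphi=0$. Put $\varepsilon=1$ if this gate opens and $\varepsilon=-1$ if it closes. Define

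$$b(\xi,\zeta;v)=\sum_{\text{switches }\varphi}\chi_\varphi\;\xi_\varphi^\top Dn_\alpha(v),\qquad\chi_\varphi=\varepsilon\,\frac{\psi(\xi_{\varphi+};v)-\psi(\xi_{\varphi-};v)}{\sqrt{2\pi}\,\|n_\alpha(v)\|}\in\mathbb R^r.\tag{5}$$

The $k$-th entry of $\chi_\varphi$ vanishes unless gate $\alpha$ precedes $s_k$. Hence the $s$-block of $b$ is strictly lower triangular.

> **Algorithm 1** (Boundary-corrected backpropagation)
>
> 1. Train the network as usual and record $v_m$.
> 2. Draw $n_c$ fresh pairs $(\xi,\zeta)$. For each, compute the switches and the vectors $\chi_\varphi$ at $v_m$.
> 3. For each switch, add $n_c^{-1}\chi_\varphi\,n_\alpha(v)^\top\xi_\varphi$ to the averages $s$, treating $\chi_\varphi$ and $\xi_\varphi$ as constants.
> 4. Backpropagate through this computation and return the result $\widehat G$.

The added terms vanish at $v_m$, so the forward pass is unchanged. If $\widehat B$ is the average of the $n_c$ matrices (5), then

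$$\widehat G=\nabla\Lambda(v_m)\operatorname{Tan}\big(A_m(v_m)+\widehat B\big).$$

**Theorem 4.1** (Consistency). *Under Assumptions A and B, for almost every $\omega$,*

$$\|\widehat G-\nabla F(\omega)\|=O_P\big(m^{-1/2}+n_c^{-1/2}\big).$$

The proof is in Appendix D. Its main difficulty is that boundaries which coincide at infinite width can separate at finite width, so the mean of (5) need not be continuous in $v$. We show that it is stable in the directions that the chain rule uses.

**Cost.** Training costs $m$ neuron replays. Between two switches, every pre-activation has the form $z\cos\varphi+z'\sin\varphi$, and replaying $\xi$ and $\zeta$ with the current pattern gives all these coefficients. The next switch is thus available in closed form. Its jump and normal require a constant number of further replays, one of them in reverse.

If $N$ denotes the number of switches on one curve, Algorithm 1 costs $O(m+n_c(1+\mathbb EN))$ replays in expectation, and one backward pass returns all $d$ coordinates. Since $N<2^M$, the choice $n_c=m$ gives the rate $m^{-1/2}$ at a width-independent multiple of the cost of training.

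## 5 Related work

The analyses of iterative differentiation in [6–8] exclude discontinuous updates. The results of [9, 10] allow them, but concern the local derivative of one fixed program. Theorems 2.1 and 3.1 show that this notion of correctness does not pass to the wide limit.

Closest in topic is Li, Zhou and Yan [17], who study the branch geometry of hard-ReLU training and its sensitivity to perturbations of finite size. We claim no priority for the observation that branch changes matter. Our contributions concern the width limit, its exact bias and its consistent estimation. On the empirical side, Haim et al. [18] use a surrogate for the ReLU derivative in the backward pass when reconstructing training data, and Engstrom et al. [5] modify training to obtain usable hypergradients.

Boundary terms for discontinuous integrands are classical in perturbation analysis [19]. They also appear in variational inference [20], rendering [21] and differentiable simulation [22]. The idea of adding a sampled surface term to a pathwise derivative is taken from [20, 21]. Here the surfaces also depend on the whole population of neurons through training, and may coincide. Our sampling identity is a Gaussian form of Crofton's formula, and closed-form crossings of random ellipses are used in [23]. The large-depth behavior of $\theta_l$ and $\Theta_l$, rederived in Appendix C, is known [24].

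## 6 Conclusion and perspectives

**Summary.** Backpropagation through the training of wide ReLU networks is inconsistent, although it is exact almost everywhere at each width. For wide-block networks, its bias is a boundary flux that can reverse the direction of descent. A corrected backward pass removes this bias at rate $m^{-1/2}$.

**Limitations and future work.** The constants in Theorems 2.1 and 4.1 depend on the instance, and our bounds on them can be exponential in the number of gates. Updates that are nonlinear in a neuron's weights, such as Adam, are not covered. For fully connected networks we treat only the first-order effect of a step at initialization. A correction for their full training dynamics remains open.

# Appendices

**Roadmap.** Appendix A proves Theorem 2.1. Appendix B treats the two-layer examples, and Appendix C the fully connected networks. Appendix D analyzes Algorithm 1.

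**Notations.** The constant $C$ may change from line to line and never depends on $m$ or $n_c$. We set $B(v)=\mathbb E\,b(\xi,\zeta;v)$. The *sign vector* of $\xi$ is $(\mathbf 1\{\nu_\alpha^\top\xi>0\})_\alpha$, taken over all labels. It determines the pattern $g$.

We use two facts about a standard Gaussian vector. Its norm is independent of its direction, and for unit vectors $\nu,\nu'$,

$$\mathbb P\big(\operatorname{sign}\nu^\top\xi\ne\operatorname{sign}\nu'^\top\xi\big)=\angle(\nu,\nu')/\pi\le\|\nu-\nu'\|/2.\tag{6}$$

## A The Limit of Backpropagation

### A.1 Continuity and uniform convergence

**Lemma A.1.** *Under Assumption A, $\Psi$ and $A$ are Lipschitz near any $v$ at which no normal vanishes. If no normal vanishes at $v(\omega_0)$, then $v(\cdot)$, $F$ and $G$ are Lipschitz near $\omega_0$.*

*Proof.* Near such a point, the maps $\nu_\alpha$, $Q_{k,g}$ and $DQ_{k,g}$ are bounded and Lipschitz. Compare two nearby values $v,v'$. If the sign vectors of $\xi$ agree, then $\psi$ and $\partial\psi$ change by at most $C\|v-v'\|\|\xi\|^2$. Otherwise they change by at most $C\|\xi\|^2$. The latter event is independent of $\|\xi\|$ and has probability at most $C\|v-v'\|$ by (6). Taking expectations proves the first claim.

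By Property 3, $s_k(\omega)=\Psi_k(\omega,s_1(\omega),\dots,s_{k-1}(\omega))$. Induction on $k$ shows that $v(\cdot)$ is Lipschitz near $\omega_0$. The claims for $F$ and $G$ follow from their definitions. ∎

**Lemma A.2.** *Under Assumptions A and B, for compact $\Omega_0\subset\Omega$,*

$$\sup_{\Omega_0}\big(\|v_m-v\|+\|A_m(v_m)-A(v)\|\big)=O_P(m^{-1/2}).$$

*Proof.* Choose a compact neighborhood $\mathcal V$ of $v(\Omega_0)$ on which no normal vanishes. Let

$$\Delta_m=\sup_{v\in\mathcal V}\Big(\Big\|\frac1m\sum_j\psi(\xi_j;v)-\Psi(v)\Big\|+\|A_m(v)-A(v)\|\Big).$$

The set of $\xi$ with a given pattern is an intersection $E$ of $M$ half-spaces. Each entry of $\psi$ or $\partial\psi$ is therefore a combination of a fixed number of functions $\xi^{(i)}\xi^{(i')}\mathbf 1_E(\xi)$, with coefficients bounded on $\mathcal V$. As $E$ varies, these functions form a VC-subgraph class with square-integrable envelope $\|\xi\|^2$ [25, Lemmas 2.6.17–2.6.18]. For such a class, the expected uniform deviation of empirical means is at most $C/\sqrt m$ [25, Theorems 2.6.7 and 2.14.1]. Hence $\Delta_m=O_P(m^{-1/2})$.

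Suppose that $\Delta_m$ is small enough and that $|s^{(m)}_i-s_i|\le C\Delta_m$ for $i<k$. Then $(\omega,s^{(m)}_{<k},s_{\ge k})$ belongs to $\mathcal V$. Evaluating the $k$-th equation at this point gives

$$|s^{(m)}_k-s_k|\le\Delta_m+C\max_{i<k}|s^{(m)}_i-s_i|.$$

By induction, $\|v_m-v\|\le C\Delta_m$ on $\Omega_0$. The Lipschitz continuity of $A$ gives the remaining bound. ∎

### A.2 The boundary term

Fix $v$ at which no normal vanishes. Call a direction $u\in\mathbb R^{d+r}$ *compatible* if

$$\nu_\alpha(v)=\pm\nu_{\alpha'}(v)\quad\Longrightarrow\quad D\nu_\alpha(v)u=\pm D\nu_{\alpha'}(v)u,$$

with the same sign on both sides. Coinciding hyperplanes then move together to first order. For each hyperplane $P$, write $\nu$ for its chosen unit normal and $\dot\nu_P$ for the derivative of that normal along $u$. Note that $\dot\nu_P\perp\nu$.

**Lemma A.3.** *If $u$ is compatible, then*

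$$B(v)u=\frac1{\sqrt{2\pi}}\sum_P\mathbb E\big[[\psi]_P(Y_P)\;Y_P^\top\dot\nu_P\big],\tag{7}$$

*and $\big(\Psi(v+tu)-\Psi(v)\big)/t\to(A(v)+B(v))u$ as $t\downarrow0$.*

*Proof.* **Step 1: the sampling identity.** Almost surely, the curve $\xi_\varphi$ crosses each $P$ at exactly one angle $\varphi_P\in(0,\pi)$. This angle depends only on $(\nu^\top\xi,\nu^\top\zeta)$, which is independent of the projections of $\xi$ and $\zeta$ onto $P$. Hence $Y=\xi_{\varphi_P}$ is standard Gaussian in $P$, and almost surely lies on no other hyperplane.

On $P$ we have $Y^\top Dn_\alpha/\|n_\alpha\|=Y^\top D\nu_\alpha$. If $\nu^\top\xi_\varphi$ increases through zero, the jump in (5) is $[\psi]_P(Y)$, and $\varepsilon D\nu_\alpha u=\dot\nu_P$ by compatibility. If it decreases, both factors change sign. If $\varphi_P$ is not a switch, then $[\psi]_P(Y)=0$. Summing over $P$ gives (7).

**Step 2: the pathwise term.** Let $g^t$ be the pattern of $\xi$ at $v+tu$. For each coordinate,

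$$\Psi_k(v+tu)-\Psi_k(v)=\mathbb E\,\xi^\top\big(Q_{k,g^t}(v+tu)-Q_{k,g^t}(v)\big)\xi+\mathbb E\,\xi^\top\big(Q_{k,g^t}(v)-Q_{k,g^0}(v)\big)\xi.$$

Almost surely $g^t=g^0$ for small $t$. By dominated convergence, the first term divided by $t$ tends to $(A(v)u)_k$.

**Step 3: moving the hyperplanes.** In the second term, replace the normal $\nu_\alpha(v+tu)$ of every label of $P$ by $\pm(\nu+t\dot\nu_P)$. By compatibility and (6), this costs $O(t^2)$. Now move the hyperplanes to their new positions one at a time.

When moving $P$, write $\xi=Y+Z\nu$ with $Y\in P$. Its signs change exactly when $Z$ lies between $0$ and $-tY^\top\dot\nu_P$. Substituting $Z=tz$, the increment divided by $t$ is

$$\frac1{\sqrt{2\pi}}\,\mathbb E\int_{-Y^\top\dot\nu_P}^{0}j_t(Y+tz\nu)\,e^{-t^2z^2/2}\,dz.$$

The integral is oriented. Here $j_t$ is the difference between the quadratic forms selected by the positive and negative sides of $P$, with the other signs read from the current positions of their hyperplanes.

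For almost every $Y$, those other signs equal the signs of $Y$ at $v$ once $t$ is small. Thus $j_t(Y+tz\nu)\to[\psi_k]_P(Y)$. For $t\le1$ the integrand is bounded by $C\|Y\|^2$ on an interval of length at most $C\|Y\|$. Dominated convergence gives the term of (7) associated with $P$. ∎

### A.3 Proof of Theorem 2.1

Lemmas A.1 and A.2, together with (2), give the first assertion.

Call $\omega$ *regular* if $V=Dv(\omega)$ exists and its columns are compatible at $v(\omega)$. A locally Lipschitz map is differentiable almost everywhere, and its derivative vanishes almost everywhere on its zero set [26, Section 3.1]. Applying this to $v$ and to the finitely many maps $(\nu_\alpha\mp\nu_{\alpha'})\circ v$ shows that almost every $\omega$ is regular.

At a regular point, $v(\omega+te)=v+tVe+o(t)$ for each coordinate vector $e$. Since $s=\Psi(v)$ and $\Psi$ is Lipschitz, Lemma A.3 shows that the $s$-block of $V$ satisfies

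$$V_s=(A+B)V,\qquad\text{that is,}\qquad V=\operatorname{Tan}(A+B).\tag{8}$$

The matrix $V^0=\operatorname{Tan}(A)$ satisfies $V^0_s=AV^0$ and has the same $\omega$-block as $V$. Subtracting gives $V_s-V^0_s=(I-A_s)^{-1}BV$. Therefore $\nabla F-G=\lambda BV$, which is (3) by (7). ∎

## B Two-Layer Networks

Throughout this appendix, $f_t$ denotes the infinite-width network.

### B.1 Proof of Theorem 3.1

**Step 1: the dynamics.** Put $\eta=\tau/T$ and $c_k=\eta(1-f_k(1))$. A neuron with $w\le0$ never moves again. An active neuron follows $(w,a)\leftarrow(w+c_ka,\ a+c_kw)$. After $k$ active steps it is at $(\mathsf C_kw+\mathsf S_ka,\ \mathsf S_kw+\mathsf C_ka)$, where $X_k=(\mathsf C_k,\mathsf S_k)$ satisfies

$$X_0=(1,0),\qquad X_{k+1}=X_k+c_k(\mathsf S_k,\mathsf C_k).$$

As long as all $c_k$ lie in $(0,1)$, the ratio $\rho_k=\mathsf S_k/\mathsf C_k$ increases within $[0,1)$. Neurons starting with $w,a>0$ stay active. A neuron starting with $w>0>a$ is active at step $k$ exactly when $u=w/|a|>\rho_k$.

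For a function $\phi$ that is positively homogeneous of degree two, integrating out $|a|$ gives

$$\mathbb E\,\phi(w,a)=\int_{\mathbb R}\big(\phi(u,1)+\phi(u,-1)\big)\mu(u)\,du,\qquad\mu(u)=\frac1{\pi(1+u^2)^2}.$$

Define $H(X,u)=(\mathsf S-\mathsf Cu)(\mathsf C-\mathsf Su)$, which vanishes at $u=\mathsf S/\mathsf C$. Then $f_k(1)=\Phi(X_k)$, where

$$\Phi(X)=\int_0^\infty(\mathsf Cu+\mathsf S)(\mathsf Su+\mathsf C)\,\mu(u)\,du+\int_{\mathsf S/\mathsf C}^\infty H(X,u)\,\mu(u)\,du.$$

Initially inactive neurons contribute zero to $f_T(-1)$, by symmetry in $a$. Grouping the other inactive neurons by their last active step gives

$$f_T(-1)=-\sum_{k<T}\int_{\rho_k}^{\rho_{k+1}}H(X_{k+1},u)\,\mu(u)\,du.\tag{9}$$

Freezing the gates means freezing the limits of integration. This does not change the derivative of $\Phi$, whose integrand vanishes at the moving limit. By induction, the backpropagated derivatives of $X_k$ and $f_k(1)$ are the true ones.

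**Step 2: small steps.** The recursion is the Euler scheme for $\dot X=\mathcal W(X)$, where $\mathcal W(X)=(1-\Phi(X))(\mathsf S,\mathsf C)$ is smooth on $\{\mathsf C>0\}$. Its solution is $X(t)=(\cosh z(t),\sinh z(t))$, with $\dot z=1-\Phi$ and $z(0)=0$.

Along this hyperbola, $\Phi=0$ at $z=0$. For $z\ge0$, the derivative $d\Phi/dz$ is the expectation of $w^2+a^2$ over the active neurons, so it is at least $\int_0^\infty\mu=1/4$. Hence the solution is global. The functions $y(t)=\Phi(X(t))$ and $\rho(t)=\tanh z(t)$ satisfy $y<1$, $\dot y>0$ and $\dot\rho>0$.

The pair $(X_k,\partial_\tau X_k)$ is the Euler scheme, with step $1/T$ on $[0,1]$, for the smooth system

$$X'=\tau\mathcal W(X),\qquad Z'=\mathcal W(X)+\tau D\mathcal W(X)Z,\qquad Z(0)=0.$$

Set $t_k=k\eta$. The first-order error bound for Euler's method gives

$$X_k=X(t_k)+O(1/T),\qquad\partial_\tau X_k=(t_k/\tau)\dot X(t_k)+O(1/T),$$

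uniformly in $k\le T$ and in $\tau$ on a neighborhood of $[\tau_1,\tau_2]$. For large $T$ we thus have $c_k\in(0,1)$, which validates Step 1 inductively and gives Assumption B. The recursion also yields

$$\rho_{k+1}-\rho_k=\eta\dot\rho(t_k)+O(T^{-2}).$$

**Step 3: the two derivatives of (9).** On the hyperbola, at $u=\rho(t)$, we have $\partial_uH=-(\mathsf C^2-\mathsf S^2)=-1$. Differentiating $H(X(t),\rho(t))=0$ then gives $\partial_XH\,\dot X=\dot\rho$. Define

$$I(\tau)=\frac1\tau\int_0^\tau t\,\dot\rho(t)^2\,\mu(\rho(t))\,dt>0.$$

By Riemann summation, the backpropagated derivative of (9) is

$$-\sum_{k<T}\int_{\rho_k}^{\rho_{k+1}}\partial_XH(X_{k+1},u)\,\partial_\tau X_{k+1}\;\mu(u)\,du=-I(\tau)+O(1/T).$$

The true derivative also contains the contributions of the limits. The upper limits contribute zero. Since $H(X_{k+1},\rho_k)=\eta\dot\rho(t_k)+O(T^{-2})$, the lower limits contribute

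$$\sum_{k<T}\partial_\tau\rho_k\;H(X_{k+1},\rho_k)\,\mu(\rho_k)=I(\tau)+O(1/T).$$

Thus the true derivative of $f_T(-1)$ is $O(1/T)$. Moreover $f_T(-1)=O(1/T)$, since each term of (9) is $O(T^{-2})$.

**Step 4: conclusion.** By homogeneity, $f_T(-x_0)=x_0f_T(-1)$. For fixed $x_0$, uniformly on $[\tau_1,\tau_2]$,

$$F'(\tau)=-(1-y(\tau))\dot y(\tau)+O(1/T),\qquad G(\tau)=-(1-y(\tau))\dot y(\tau)+x_0^2I(\tau)+O(1/T).$$

Both $(1-y)\dot y$ and $I$ are continuous and positive on this interval. Choosing first $x_0$ and then $T_0$ large gives the two inequalities. By Theorem 2.1, $G_m\ge c/2$ on the whole interval with probability tending to one. Each outer iteration then decreases $\tau$ by at least a fixed amount until it reaches $\tau_1$. ∎

### B.2 Proof of Proposition 3.2

Let $\eta\to0$ with $T$ fixed. Induction on the steps shows that, uniformly on $U$, each neuron moves by $O(\eta\|\xi\|)$. Since $f_0=0$, all predictions are $O(\eta)$. In particular Assumption B holds. For fixed $x_1$ and almost every $\xi$, no gate changes once $\eta$ is small. Hence

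$$\frac{a_T-a}\eta\to\frac Tn\sum_iy_i\,\sigma(w^\top x_i),\qquad\frac{w_T-w}\eta\to\frac Tn\sum_iy_i\,a\,\mathbf 1\{w^\top x_i>0\}\,x_i.$$

Dominated convergence gives $f_T(x)/\eta\to\frac Tn\sum_iy_iK(x,x_i)$, where

$$K(x,x')=\mathbb E\big[\sigma(w^\top x)\sigma(w^\top x')\big]+x^\top x'\,\kappa(x,x'),\qquad\kappa(x,x')=\frac{\pi-\angle(x,x')}{2\pi}.$$

Next consider derivatives in $x_1$ with frozen gates. By induction, those of the weights are $O(\eta\|\xi\|)$, and those of the training predictions are bounded and tend to zero. Indeed, the only further term in the latter is $\mathbb E[a_t\mathbf 1\{w_t^\top x_1>0\}w_t^\top]$, which tends to zero because $\mathbb Ea=0$. After division by $\eta$, the frozen derivatives of $a_T$ and $w_T$ therefore tend to

$$\tfrac{Ty_1}n\mathbf 1\{w^\top x_1>0\}\,w^\top\qquad\text{and}\qquad\tfrac{Ty_1}n\,a\,\mathbf 1\{w^\top x_1>0\}\,I.$$

For $x$ not parallel to $x_1$, the frozen derivative of $f_T(x)/\eta$ thus tends to

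$$\tfrac{Ty_1}n\Big(\nabla_{x_1}\mathbb E\big[\sigma(w^\top x)\sigma(w^\top x_1)\big]+\kappa\,x^\top\Big)=\tfrac{Ty_1}n\big(\nabla_{x_1}K-(x^\top x_1)\nabla_{x_1}\kappa\big).$$

These convergences are bounded on $U$, which gives $\|G\|\le C\eta$. They also hold in the sense of distributions. Since $F$ is Lipschitz, its distributional gradient is $\nabla F$. Let $\Pi$ be the projection onto $x_1^\perp$, so that $\nabla_{x_1}\kappa=(\Pi x)^\top/(2\pi\|x_1\|\|\Pi x\|)$. We obtain, in distributions on $U$,

$$\frac{\nabla F-G}\eta\longrightarrow-\frac{Ty_1}{2\pi n\|x_1\|}\sum_k\tilde y_k\,(\tilde x_k^\top x_1)\frac{(\Pi\tilde x_k)^\top}{\|\Pi\tilde x_k\|}.$$

The right side is analytic outside the lines spanned by the $\tilde x_k$, and this domain is connected because $p\ge3$. If $\tilde y_k\ne0$, the $k$-th term has no limit as $x_1\to\tilde x_k$, while the other terms are continuous there. The sum is therefore not identically zero, and so it vanishes on no ball. Pairing it with a test function supported in $U$ proves the lower bound. ∎

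### B.3 Proof of Proposition 3.3

Take the rescaled predictions as the variables $s_k$. In (1) we then have $h_i=x_i$ and $\beta_i=c_i(v)/\gamma$, where $c_i$ is smooth and independent of $\gamma$. For bounded $v$ and every pattern, the linear map $\xi\mapsto(a_t,w_t)$ equals $I+O(1/\gamma)$, and its derivative in $v$ is $O(1/\gamma)$. For large $\gamma$ the normals are thus bounded away from zero, $Dn_\alpha=O(1/\gamma)$, and $A=O(1)$.

Each contribution has the form

$$\gamma a_t\sigma(w_t^\top x)=\gamma a\sigma(w^\top x)+O(\|\xi\|^2).$$

The first term on the right has mean zero, so induction on $k$ bounds $v(\omega)$ uniformly in $\gamma$. It is also continuous in $\xi$, so all jumps are $O(\|\xi\|^2)$. Formula (5) now gives $B=O(1/\gamma)$. The result follows from (2) and (8), since $\operatorname{Tan}$ is a polynomial. ∎

## C Fully Connected Networks: Proof of Theorem 3.4

**Step 1: the backpropagated derivative.** Let $\delta_l$ be the gradient of $f$ with respect to $W_lh_{l-1}$, so that $\delta_{L+1}=1$. In this step, primes denote evaluation at $x'$. We have

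$$\widehat\Theta=\sum_{l=0}^L\langle h_l,h_l'\rangle\langle\delta_{l+1},\delta_{l+1}'\rangle.$$

We use the following layerwise limits in probability [16, Theorem 3.1 and its proof]:

$$\|h_l\|,\|h_l'\|\to1,\qquad\langle h_l,h_l'\rangle\to\cos\theta_l,\qquad\langle\delta_{l+1},\delta_{l+1}'\rangle\to p_L/p_l.$$

The vector $\delta_l'$ depends on $x'$ only through gates. With $\dot h_l=dh_l'/d\theta$, backpropagation therefore returns $\sum_l\langle h_l,\dot h_l\rangle\langle\delta_{l+1},\delta_{l+1}'\rangle$. We claim that

$$\|\dot h_l\|^2\to1,\qquad\langle h_l',\dot h_l\rangle\to0,\qquad\langle h_l,\dot h_l\rangle\to-p_l\sin\theta.$$

This holds for $l=0$. Given layer $l$, the rows of $W_{l+1}[h_l\ h_l'\ \dot h_l]$ are independent Gaussian triples. Their covariance converges to that of a triple $(Z,Z',\dot Z)$ with unit variances, in which $\dot Z$ is independent of $Z'$ and $\operatorname{Cov}(Z,\dot Z)=-p_l\sin\theta$. By the conditional Chebyshev inequality, the three quantities at layer $l+1$ converge to

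$$2\,\mathbb E[\mathbf 1_{Z'>0}\dot Z^2]=1,\qquad2\,\mathbb E[\sigma(Z')\dot Z]=0,\qquad2\,\mathbb E[\sigma(Z)\mathbf 1_{Z'>0}\dot Z].$$

Gaussian integration by parts, conditionally on $Z'$, turns the last expression into

$$2\operatorname{Cov}(Z,\dot Z)\,\mathbb P(Z>0,Z'>0)=-\kappa_lp_l\sin\theta.$$

This proves the claim. Each of the $L+1$ terms returned by backpropagation thus tends to $-p_L\sin\theta$, and their sum tends to $\Gamma_L$.

**Step 2: the true derivative.** From (4), $d\cos\theta_{l+1}/d\cos\theta_l=\kappa_l$. Hence $d\cos\theta_l/d\theta=-p_l\sin\theta$ and $d\theta_l/d\theta=p_l\sin\theta/\sin\theta_l$. Write $d\Theta_l/d\theta=-R_l\,p_l\sin\theta$. Differentiating the last equation of (4) gives

$$R_0=1,\qquad R_{l+1}=R_l+1+\frac{\Theta_l}{(\pi-\theta_l)\sin\theta_l}.$$

Summing over $l$ yields the stated formula.

**Step 3: large depth.** We have $\cos\theta_{l+1}-\cos\theta_l=(\sin\theta_l-\theta_l\cos\theta_l)/\pi>0$. Hence $\theta_l$ decreases to zero, and

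$$\theta_{l+1}=\theta_l-\theta_l^2/(3\pi)+O(\theta_l^3).$$

Thus $1/\theta_{l+1}-1/\theta_l\to1/(3\pi)$, so $l\theta_l\to3\pi$. Since $|\Theta_l|\le l+1$, the sequence $u_l=\Theta_l/l$ is bounded, and (4) gives

$$u_{l+1}-\tfrac14=\Big(1-\frac4{l+1}\Big)\big(u_l-\tfrac14\big)+o(1/l).$$

It follows that $u_l\to1/4$. The increments of $R_l$ are therefore asymptotic to $l^2/(12\pi^2)$, and $R_L\sim L^3/(36\pi^2)$. Finally, $\Gamma_L/\Theta_L'=(L+1)/R_L\sim36\pi^2/L^2$. ∎

## D Consistency of the Corrected Backward Pass

**Lemma D.1** (Stability in compatible directions). *Suppose that no normal vanishes at $v$ and that $u$ is compatible at $v$. For all $v'$ near $v$,*

$$\mathbb E\|b(\xi,\zeta;v')\|^2\le C,\qquad\|(B(v')-B(v))u\|\le C\|v'-v\|.$$

*Proof.* Let $R^2=\|\xi\|^2+\|\zeta\|^2$. There are fewer than $2^M$ switches, each contributing at most $CR^3$. This gives the first bound.

For the second, put $\delta=\|v'-v\|$ and use primes for quantities at $v'$. Let $\varphi_\alpha\in(0,\pi)$ be the zero of $\nu_\alpha^\top\xi_\varphi$. For two labels $\alpha,\bar\alpha$,

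$$\cot\varphi_\alpha-\cot\varphi_{\bar\alpha}=\frac{\Delta_{\alpha\bar\alpha}}{(\nu_\alpha^\top\xi)(\nu_{\bar\alpha}^\top\xi)},\qquad\Delta_{\alpha\bar\alpha}=(\nu_\alpha^\top\xi)(\nu_{\bar\alpha}^\top\zeta)-(\nu_\alpha^\top\zeta)(\nu_{\bar\alpha}^\top\xi).\tag{10}$$

**Step 1: the order of crossings is stable.** Let $\mathcal E$ be the event that passing from $v$ to $v'$ preserves the sign of every $\nu_\alpha^\top\xi$, and of every $\Delta_{\alpha\bar\alpha}$ whose two hyperplanes are distinct at $v$. This event and all the angles are independent of $R$.

A sign of the first kind changes with probability at most $C\delta$, by (6). A sign of the second kind changes only if $|\Delta_{\alpha\bar\alpha}|\le C\delta R^2$. For distinct hyperplanes, $\Delta_{\alpha\bar\alpha}$ is a nonzero multiple of the determinant of a $2\times2$ standard Gaussian matrix. That determinant has a Laplace distribution, hence a bounded density. By independence of $R$ and $\Delta_{\alpha\bar\alpha}/R^2$,

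$$\mathbb P\big(|\Delta_{\alpha\bar\alpha}|\le C\delta R^2\big)\le\frac{\mathbb P(|\Delta_{\alpha\bar\alpha}|\le C\delta)}{\mathbb P(R\le1)}\le C\delta.$$

Therefore $\mathbb P(\mathcal E^c)\le C\delta$, and $\mathcal E^c$ contributes at most $C\delta$ to $\|(B(v')-B(v))u\|$.

On $\mathcal E$, the distance $|\varphi'_\alpha-\varphi_\alpha|$ is the length of the set of angles at which $\nu_\alpha^\top\xi_\varphi$ and $\nu_\alpha'^\top\xi_\varphi$ have opposite signs. Each $\xi_\varphi$ is standard Gaussian, so (6) and Fubini's theorem give

$$\mathbb E\big[|\varphi'_\alpha-\varphi_\alpha|\,\mathbf 1_{\mathcal E}\big]\le C\delta.\tag{11}$$

**Step 2: separated jumps add up.** Work on $\mathcal E$, and group the labels by their hyperplane $P$ at $v$. By (10), the angles $\varphi'_\alpha$ form consecutive groups, in the same order as the angles $\varphi_P$. The initial sign vectors agree, and each sign flips exactly once. Hence the patterns before and after a group at $v'$ are those before and after $\varphi_P$ at $v$.

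In each term of $b(\xi,\zeta;v')u$ from the group of $P$, keep the label and the two patterns, but replace $v'$ by $v$ and $\varphi'_\alpha$ by $\varphi_P$. The error is at most $CR^3(\delta+|\varphi'_\alpha-\varphi_\alpha|)$.

After this replacement, the velocity factor is $\varepsilon\,\xi_{\varphi_P}^\top D\nu_\alpha(v)u$, with $\varepsilon=-\operatorname{sign}(\nu_\alpha^\top\xi)$. By compatibility it is the same for every label in the group. The jumps are differences of successive quadratic forms at the single point $\xi_{\varphi_P}$, so they telescope. Their total is the term of $b(\xi,\zeta;v)u$ at $\varphi_P$, understood as zero if $\varphi_P$ is not a switch. Summing over groups and using (11) completes the proof. ∎

**Proof of Theorem 4.1.** Fix a regular $\omega$, and write $v=v(\omega)$, $V=Dv(\omega)$ and $\widehat J=A_m(v_m)+\widehat B$. We decompose

$$\big(\widehat J-A(v)-B(v)\big)V=\big(A_m(v_m)-A(v)\big)V+\big(B(v_m)-B(v)\big)V+\big(\widehat B-B(v_m)\big)V.$$

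The first term is $O_P(m^{-1/2})$ by Lemma A.2. So is the second, by Lemmas A.2 and D.1, because the columns of $V$ are compatible. The curves are independent of the training run. Conditionally on $v_m$ near $v$, the matrix $\widehat B$ is thus an average of $n_c$ independent terms with mean $B(v_m)$ and bounded second moment. Hence the third term is $O_P(n_c^{-1/2})$, and $\widehat J=O_P(1)$.

The matrix $\widehat V=\operatorname{Tan}(\widehat J)$ satisfies $\widehat V_s=\widehat J\widehat V$. Subtracting (8) gives

$$\widehat V_s-V_s=(I-\widehat J_s)^{-1}\big(\widehat J-A(v)-B(v)\big)V.$$

The inverse is a polynomial in the strictly lower triangular matrix $\widehat J_s$, so it is $O_P(1)$. Therefore $\widehat V-V=O_P(m^{-1/2}+n_c^{-1/2})$. Since $\widehat G=\nabla\Lambda(v_m)\widehat V$ and $\nabla F=\nabla\Lambda(v)V$, the result follows from Lemma A.2 and the smoothness of $\Lambda$. ∎
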